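# Variable Selection in High-Dimensional Time Series with Arbitrary Volatility or Arbitrary Memory

Claude

*Autonomous unpublished manuscript*

**JEL:** C22, C55.

**Keywords:** sparse models, adaLASSO, GARCH, infinite variance, long memory, smoothed analysis.

**Abstract:** We ask how the tails and the memory of the regressors limit the number of candidate variables in a sparse time-series regression. We construct a polynomial-time estimator that needs no stationarity, mixing, finite variances or restricted eigenvalues. Its design condition holds when each regressor has an unpredictable component that is a fixed fraction of its current size. The volatilities are otherwise arbitrary, and their range enters the statistical bounds only through its logarithm. With $s$ relevant variables among $n$ candidates, the estimator attains the minimax rate $s\log n/T$ once $T$ exceeds a multiple of $s\log^2 n$. Under a beta-min condition it is model selection consistent and yields the oracle property. The LASSO can fail in this class at every penalty level. Applied across frequency bands, the estimator attains the same rate, up to logarithms, for exogenous Gaussian regressors with essentially arbitrary unknown spectra, including mixtures of short memory, long memory and unit roots.

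## 1. Introduction

We study a linear time-series regression with $T$ observations and $n$ candidate regressors, of which only $s$ matter. Medeiros and Mendes (2015) showed that the adaptive LASSO (adaLASSO) selects the right model even when the errors are non-Gaussian and conditionally heteroskedastic. Their Remark 1 asks how the admissible $n$ depends on the tails and the memory of the *regressors*. In their Table 6, polynomial tails or polynomial memory restrict $n$ to a power of $T$. The reason is that the first-step LASSO is analyzed through concentration of the Gram matrix.

We show that neither restriction is intrinsic. Our main result allows each regressor its own volatility path, which may be non-stationary, lack a variance, and react to the whole past of the system. We require only that the leading digits of the regressors remain unpredictable once their orders of magnitude are known. The standardized Gram matrix can then be nearly singular on two coordinates, and different regressors can dominate on different dates. Nevertheless, a polynomial-time estimator attains the rate that is minimax for independent, identically distributed (IID) data.

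Memory is volatility in the frequency domain. Through this correspondence we also treat Gaussian regressors with unknown and different spectra. The required sample size is polylogarithmic in the range of the spectra. For the LASSO, the requirement of Basu and Michailidis (2015) is quadratic in the ratio of the largest to the smallest spectral value.

Later work on time series has kept a trade-off between dimension, tails and dependence. Polynomial moments give polynomial $n$ in Wu and Wu (2016) and Adamek et al. (2023). Faster growth is obtained under sub-Weibull tails and rapidly decaying dependence by Wong et al. (2020) and Masini et al. (2022). Robust methods need more than two moments of the regressors, together with mixing (Wang and Tsay 2023) or independence (Zhou et al. 2026). The small-ball analysis of Lecué and Mendelson (2017) concerns IID rows with finite moments, and Li and Zhang (2013) treat designed IID stable entries. Mei and Shi (2024) study the LASSO with unit roots. They allow feedback, which our memory result does not.

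There is also a computational obstacle. For worst-case designs, and under a standard complexity assumption, polynomial-time estimators with sparse output cannot avoid the restricted eigenvalue (Zhang et al. 2014). Known ways around it include rescaling the columns (Kelner et al. 2024), reweighting the rows (Kelner et al. 2023), and drawing the support at random (Chandrasekaran et al. 2025). Additive perturbations of the design help when they are comparable to its largest entries (Sivakumar et al. 2020, Aigner-Horev et al. 2025). Here every entry has its own scale, and the coefficients and their support are arbitrary. To our knowledge, no polynomial-time estimator with a sample size nearly linear in $s$ was known even for independent entries with arbitrary deterministic scales. In the terminology of Spielman and Teng (2004), we obtain a smoothed analysis of sparse regression under *relative* perturbations.

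The estimator borrows several devices:

- exponential weights with a sparsity prior (Dalalyan and Tsybakov 2008);
- linear-plus-quadratic updates, used coordinatewise by van Erven and Koolen (2016) and under sparsity by Gaillard and Wintenberger (2018), in both cases with bounded gradients;
- multiplicative promotion after a mistake (Littlestone 1988);
- a forecast chosen so that the linear part of the update averages to zero (Vovk et al. 2005), which here is a Huber (1964) location estimate.

The new element is an inequality that makes the weights predict the scale of their own forecast error. It removes any polynomial dependence on the size of the regressors from the statistical bounds.

Three qualifications are in order. First, our assumptions do not nest those of Medeiros and Mendes, and we do not treat arbitrary volatility and arbitrary memory at once. Second, the tuning uses known bounds on the sparsity, the noise level and the design constants. Finally, the constants are very conservative, and we make no claim about performance in small samples.

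Section 2 gives the assumptions and the estimator, and Section 3 the main results. Section 4 deals with memory, Section 5 with initial weights for the adaLASSO, and Section 6 with examples. Section 7 concludes. Proofs are in the appendices.

## 2. Definition, Notation and Assumptions

The model is
$$y_t=\theta'x_t+u_t,\qquad t=1,\dots,T, \tag{1}$$
with $x_t\in\mathbb R^n$ and $n,T\ge2$. Everything may depend on $T$. The letter $C$ denotes universal constants, and $\|\cdot\|$ is the Euclidean norm.

Split each regressor into its order of magnitude and its leading digits:
$$x_{it}=a_{it}\xi_{it},\qquad a_{it}=2^{\lceil\log_2|x_{it}|\rceil},\qquad \tfrac12<|\xi_{it}|\le1 .$$
If $x_{it}=0$, set $a_{it}=0$ and let $\xi_{it}$ be an auxiliary independent uniform variable on $[-1,1]$.

Let $\mathcal G_t\subseteq\mathcal F_t\subseteq\mathcal G_{t+1}$ be $\sigma$-fields. The data before date $t$ and the vector $a_t$ are $\mathcal G_t$-measurable, and $\xi_t$ is $\mathcal F_t$-measurable. Both may contain unobserved variables, such as factors and volatilities.

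**Assumption (DGP).** *There are integers $s,B\ge1$ and a number $\sigma\ge1/B$ such that:*

1. *$\theta$ has at most $s$ non-zero entries, $|\theta_i|\le B$, and $a_{it}\le B$.*
2. *Almost surely, the conditional law of $u_t$ given $\mathcal F_t$ has mean zero and is either normal, with any variance, or supported in $[-\sigma,\sigma]$.*

Write
$$L=\log(nTB),\qquad N=\#\{t\le T:|u_t|>\sigma\}.$$

Mixing variables can be placed in $\mathcal F_t$. Hence DGP(2) covers GARCH errors with normal, Student or symmetric stable innovations. In that case $\sigma$ plays the role of a high quantile of $|u_t|$, and no unconditional moment is needed.

**Assumption (DESIGN).** *There is $K\ge1$ such that, almost surely, for every $t$ and every unit vector $c$, the conditional law of $c'\xi_t$ given $\mathcal G_t$ has a density bounded by $K$.*

DESIGN says nothing about the magnitudes $a_{it}$. It allows non-zero conditional means, and it places no upper bound on the eigenvalues of the correlation matrix.

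**Remark 1.** DESIGN and the bound $a_{it}\le B$ may fail on an event of small probability, which is then added to the bound in Theorem 1. If $\sup_{i,t}\mathbb E|x_{it}|^r<\infty$ for some $r>0$, the bound on $a_{it}$ therefore holds with $B$ a power of $nT$, and $L\asymp\log(nT)$. In the same way, any martingale difference errors with $\sup_t\mathbb E|u_t|^m<\infty$, $m>1$, are covered when $\sigma/T^{1/m}\to\infty$. See Appendix A.1.

We now define the estimator. Put $\eta=1/(5000K)$, $q=8\eta^2$, and
$$\chi(z)=\max\{-1,\min(z,1)\},\qquad \psi(\rho)=\begin{cases}\rho,&|\rho|\le1,\\ 1/(L\rho),&|\rho|>1.\end{cases}$$

**Assumption (REG).** *The tuning parameter satisfies $0<\mu\le q/L$.*

Let $\mathcal A$ be the set of multiples of $1/(TB^2)$ in $[-B,B]$. Each regressor carries a probability distribution $W_{it}$ on $\mathcal A$. The initial one, $W_{i1}$, puts mass $1-1/n$ at zero and spreads the rest uniformly. At date $t$ we take three steps.

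**Step 1 (scale).** For $R>0$, let $\beta_{it}(R)$ be the smallest root $\beta\in[-B,B]$ of
$$\sum_{\alpha\in\mathcal A}W_{it}(\alpha)\,\chi\!\left(\frac{a_{it}(\alpha-\beta)}{10KR}\right)=0. \tag{2}$$
A root exists because the left side is continuous, non-negative at $-B$ and non-positive at $B$. Define
$$M_{it}(R)=\sum_{\alpha\in\mathcal A}W_{it}(\alpha)\,\chi^2\!\left(\frac{a_{it}(\alpha-\beta_{it}(R))}{10KR}\right).$$
Let $R_t$ be the first of $4\sigma,8\sigma,16\sigma,\dots$ with $\sum_iM_{it}(R)\le\mu$. Write $\beta_{it}$ and $M_{it}$ for the values at $R_t$, and set $M_t=\sum_iM_{it}$.

**Step 2 (forecast).** Set $\widehat y_t=\beta_t'x_t$. After observing $y_t$, compute $\rho_t=(y_t-\widehat y_t)/R_t$ and $I_t=1\{|\rho_t|>1\}$.

**Step 3 (update).** Set $W_{i,t+1}(\alpha)\propto W_{it}(\alpha)e^{g_{it}(\alpha)}$, where
$$g_{it}(\alpha)=\eta\,\psi(\rho_t)\,\xi_{it}\,c_{it}(\alpha)+\left(\tfrac12I_t-q\right)c_{it}(\alpha)^2,\qquad c_{it}(\alpha)=\chi\!\left(\frac{a_{it}(\alpha-\beta_{it})}{10KR_t}\right). \tag{3}$$

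At the end, let $\bar a_i$ be the $\lceil T/2\rceil$-th largest of $a_{i1},\dots,a_{iT}$. This is a sample median of $|x_{it}|$ up to a factor of two. The estimator is
$$\widehat\theta_i=\operatorname{median}\{\beta_{it}:R_t=4\sigma,\ a_{it}\ge\bar a_i\},$$
with $\widehat\theta_i=0$ if there is no such date.

The scale $R_t$ is the forecast error that the weights expect at date $t$. If the error is smaller, the weights contract. If it is larger, they spread out, most of all for regressors that are large at that date. Later dates dominated by those regressors are then discounted until their coefficients have been learned.

Equation (2) is piecewise linear in $\beta$, and Step 1 tries $O(L+\log(1/\mu))$ scales. The number of elementary operations is thus polynomial in $n$, $T$, $B$ and $\log(1/\mu)$.

## 3. Main Results

The main theorem measures each coefficient in units of the median size of its regressor.

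**Theorem 1.** *Under DGP, DESIGN and REG,*
$$\Pr\left[\sum_{i=1}^n\bar a_i^2(\widehat\theta_i-\theta_i)^2>50K^2\sigma^2\mu\right]\le CK^2\left(\frac{sL}{\mu T}+\frac{\mathbb EN}{T}\right).$$

To read the bound, fix $K$ and a confidence level. Choose $\sigma$ so that $\mathbb EN/T$ is a small constant, and take $\mu$ to be a large multiple of $sL/T$. Then REG holds once $T$ exceeds a multiple of $sL^2$, and the loss is at most a multiple of $\sigma^2sL/T$.

The class contains designs with IID bounded entries and IID normal errors. For these, no estimator improves on the order $\sigma^2s\log(n/s)/T$ (Raskutti et al. 2011). The rate is therefore minimax when $B$ and $T$ are at most polynomial in $n$ and $s\le n^{1-\epsilon}$ for a fixed $\epsilon>0$.

For model selection, define
$$\widetilde\theta_i=\widehat\theta_i\,1\{\bar a_i|\widehat\theta_i|>8K\sigma\sqrt\mu\}.$$

**Theorem 2 (Sign Consistency and Oracle Property).** *Let DGP, DESIGN and REG hold, with $K^2sL/(\mu T)\to0$ and $K^2\,\mathbb EN/T\to0$. Suppose that*
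$$\min_{i:\theta_i\ne0}\bar a_i|\theta_i|>16K\sigma\sqrt\mu$$
*with probability tending to one. Then $\Pr[\operatorname{sign}(\widetilde\theta)=\operatorname{sign}(\theta)]\to1$. In particular, least squares on the selected variables equals least squares on the relevant variables with probability tending to one.*

A value of $\mu$ with $K^2sL/(\mu T)\to0$ that satisfies REG exists whenever $K^4sL^2=o(T)$.

The one-step forecasts are accurate on all but a few dates, however large the regressors become.

**Theorem 3 (Forecasting).** *Under DGP, DESIGN and REG, there is a random set of dates $\mathcal T$ such that*
$$\mathbb E|\mathcal T|\le CK^2\left(\frac{sL}{\mu}+\mathbb EN\right),\qquad \mathbb E\sum_{t\notin\mathcal T}(\widehat y_t-\theta'x_t)^2\le CK^2\sigma^2(sL+\mu\,\mathbb EN).$$

With bounded errors, fixed $K$ and $\mu=q/L$, the cumulative error is $O(\sigma^2sL)$ outside $O(sL^2)$ dates, and $s$ need not be known. Some exceptional dates are unavoidable, since a relevant regressor may be negligible until it suddenly becomes large.

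## 4. Arbitrarily Persistent Regressors

A very persistent series has predictable leading digits, so $K$ is large in the time domain. We instead pass the data through a bank of band-pass filters, in the spirit of Engle (1974), and treat each band as one date. The unknown spectra then play the role of the volatilities.

**Assumption (MEMORY).** *Model (1) holds, and $\theta$ has at most $s\ge1$ non-zero entries, each bounded in absolute value by the integer $B$. Moreover:*

1. *$\{x_t\}$ is zero-mean, stationary and Gaussian. Its spectral density matrix $f$, with diagonal entries $f_i$, satisfies $f(\omega)\succeq\phi\operatorname{diag}(f_1(\omega),\dots,f_n(\omega))$ for some $\phi\in(0,1]$.*
2. *$\operatorname{Var}(x_{it})=\int_{-\pi}^{\pi}f_i\le B$, and $\int_If_i\ge1/B$ for every interval $I\subset[0,\pi]$ of length $1/T$.*
3. *$\{u_t\}$ is independent of $\{x_t\}$. It is a martingale difference sequence with variances at most $\sigma_u^2$, where $\sigma_u\ge1/B$, or the $d$-th difference of such a sequence for a fixed $d$.*

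Let $f_i^*$ be any non-negative number such that $f_i\ge f_i^*$ on $[0,\pi]$ outside a set of measure $\pi/20$.

**Theorem 4.** *Let MEMORY hold and $T\ge sL^9/\phi^4$. There is a randomized estimator, computable in time polynomial in $n,T,B$ without knowledge of $f$, such that with probability tending to one*
$$\sum_{i=1}^nf_i^*(\widehat\theta_i-\theta_i)^2\le C\,\frac{\sigma_u^2\,sL^9}{\phi^4T}.$$
*If $\min_{i:\theta_i\neq0}f_i^*\theta_i^2$ exceeds a large enough constant multiple of the right side, its thresholded version is sign consistent.*

Consider the diagonal moving averages $x_{it}=\sum_j\vartheta_{ij}\epsilon_{i,t-j}$ of Medeiros and Mendes (2015, Appendix A), with IID normal vectors $\epsilon_t$. Condition (1) holds with $\phi$ equal to the smallest eigenvalue of the correlation matrix of $\epsilon_t$, *whatever the filters are*. No rate of decay is imposed on $\vartheta_{ij}$.

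Condition (2) with polynomial $B$ admits long memory, spectral zeros of fixed order, and roots within a power of $1/T$ of the unit circle. These may occur at different frequencies for different series. Regressors with unknown orders of integration up to $d$ are covered when the $d$-th difference of (1) satisfies MEMORY. Over-differencing is harmless, because it only creates spectral zeros.

## 5. Initial Weights

The adaLASSO minimizes
$$\|Y-X\beta\|^2+\lambda\sum_iw_i|\beta_i|. \tag{4}$$
Take $w_i=|\widetilde\theta_i|^{-\tau}$ with $\tau>0$. Under Theorem 2, with probability tending to one, the weight is infinite exactly for the irrelevant variables. As $\lambda\downarrow0$, the solution then tends to the oracle estimator. The LASSO cannot replace $\widetilde\theta$ as the first step.

**Proposition 1.** *For $T\ge5$ and $s\ge2$ there is a design with $n=T+s$, $K=\sqrt2$, $B\le4T^4$ and all $a_{it}\ge1$ that has the following properties. Let $\theta_i=1$ for $i\le s$ and $\theta_i=0$ otherwise. Whatever the errors:*

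1. *If $w_i=1$, every solution of (4), for every $\lambda>0$, sets all relevant coefficients to zero.*
2. *If $w_i$ is the norm of column $i$, then with probability at least $1-2^{1-s}$ every solution, for every $\lambda>0$, has a non-positive relevant coefficient.*

## 6. Examples

The examples rest on the following criterion. Let $\mathcal H_t$ be a $\sigma$-field that contains $\mathcal F_{t-1}$ and makes the past data measurable.

**Proposition 2.** *Let $x_{it}=m_{it}+v_{it}e_{it}$, where $m_{it}$ and $v_{it}>0$ are $\mathcal H_t$-measurable and $|m_{it}|\le\kappa v_{it}$.*

1. *Suppose that, given $\mathcal H_t$, the $e_{it}$ are independent with positive $C^1$ densities satisfying $|(\log f_e)'(e)|\le A/(1+|e|)$. Then DESIGN holds with $K=3+3A(1+\kappa)$.*
2. *Suppose that, given $\mathcal H_t$, $e_t$ is zero-mean normal with unit variances and smallest eigenvalue at least $\phi$. Then DESIGN holds with $K=12(\kappa+2\sqrt L)^2/\phi$ outside an event of probability $2/(nT)$.*

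Part 1 includes every Student distribution, the Cauchy among them. Part 2 allows pervasive factors and dynamic correlations. Neither part requires $m_{it}$ or $v_{it}$ to be known or modeled.

### 6.1. Regressors and errors with GARCH effects

Let $x_{it}=\epsilon_{it}+\sum_{j\ge1}\vartheta_{ij}\epsilon_{i,t-j}$ and $\epsilon_{it}=v_{it}e_{it}$, with independent Student $e_{it}$. Assume that, for some $\pi_1,\pi_2>0$,
$$v_{it}^2>\pi_1v_{i,t-1}^2+\pi_2\epsilon_{i,t-1}^2 .$$
The excess may contain spillovers, common factors, breaks and past squared errors. The sum $\pi_1+\pi_2$ is unrestricted.

Iteration gives $v_{it}^2\ge\pi_2\sum_{j\ge1}\pi_1^{j-1}\epsilon_{i,t-j}^2$. By the Cauchy–Schwarz inequality, Proposition 2(1) applies with
$$\kappa^2=\max_i\sum_{j\ge1}\vartheta_{ij}^2/(\pi_2\pi_1^{j-1}).$$
For first-order autoregressions this is finite when the squared coefficients are below $\pi_1$.

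Suppose that $\kappa$ and the coefficients are bounded, and that the regressors have a bounded moment of some positive order. Let $u_t$ be a strictly stationary GARCH process with Student innovations, independent of the past and of $x_t$. Let $\sigma\to\infty$ arbitrarily slowly. Under its beta-min condition, Theorem 2 then applies whenever
$$s\log^2(nT)=o(T).$$
The corresponding example of Medeiros and Mendes (2015, Section 7.1) uses $2m$ moments, $s=o(T^{\delta/2})$ and $n=o(T^{(1-\delta)(m-1)/2})$ for some $\delta\in(0,1)$.

### 6.2. Distributed lags

Let the candidates be lags $0,\dots,p$ of independent univariate GARCH series $\epsilon_{it}=v_{it}e_{it}$. Let the shocks be as in Proposition 2(1), and let the errors be independent of the regressors. We use every $(p+1)$-th date.

Condition on the past, the signs and the magnitudes. Up to a constant, the leading digits of series $i$ have log-density $\sum_j[\log f_e(\epsilon_{ij}/v_{ij})-\log v_{ij}]$, the sum running over the $p+1$ new dates. Since $0\le\partial\log v_{ij}/\partial\log|\epsilon_{il}|\le1$, each partial derivative is at most $2(p+1)(A+1)$ in absolute value.

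By Lemma 5, each digit has density at most $K_0=2+2(p+1)(A+1)$ given the others. A unit combination of the digits of one series therefore has density at most $K_0\sqrt{p+1}$. Lemma 6 gives DESIGN with $K=K_0\sqrt{2(p+1)}$.

### 6.3. Relative perturbations of an arbitrary design

Let $x_{it}=m_{it}(1+e_{it}/\kappa)$ with independent standard normal $e_{it}$. The non-zero numbers $m_{it}$ may be chosen by an adversary who sees the past. Proposition 2(2) gives $K=O(\kappa^2+L)$. Thus every design with polynomially bounded entries becomes tractable, at the minimax rate up to logarithms, once each entry is perturbed by a fixed percentage.

## 7. Conclusion

Selection among far more candidates than observations does not require a well-behaved Gram matrix. It is enough that the regressors be unpredictable relative to their own size, either date by date or frequency by frequency. The first case permits arbitrary volatility, and the second arbitrary Gaussian memory.

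Three questions remain open. One is whether $sL^2$ can be reduced to $sL$ in the sample size. Another is whether Theorem 4 survives feedback from the errors to the regressors. The last is how to treat long lag polynomials without discarding dates.

## Appendix A. Satisfying Assumptions

### A.1. Exceptional events

Whether DESIGN and the bound on $a_t$ hold at date $t$ is determined by $\mathcal G_t$. On dates where either fails, replace $(x_t,y_t)$ by $(0,u_t)$. The digits are then independent uniforms, which satisfy DESIGN by Lemma 6. The modified data satisfy the assumptions and agree with the original data outside the exceptional event.

For general martingale difference errors, put $d_t=\mathbb E(u_t1\{|u_t|\le\sigma\}\mid\mathcal F_t)$. Using an auxiliary coin, replace $u_t$ by $-\sigma\operatorname{sign}(d_t)$ with conditional probability $|d_t|/(\sigma+|d_t|)$, and by $u_t1\{|u_t|\le\sigma\}$ otherwise.

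The new error has conditional mean zero and is bounded by $\sigma$. It differs from $u_t$ only if the coin comes up or $|u_t|>\sigma$. Since $|d_t|\le\mathbb E(|u_t|1\{|u_t|>\sigma\}\mid\mathcal F_t)$, this has probability at most $2\mathbb E|u_t|^m/\sigma^m$. A union bound completes the justification of Remark 1.

### A.2. Proof of Proposition 2

(1) Let $\mathcal G_t$ be generated by $\mathcal H_t$, $a_t$ and the signs of $x_t$. This conditioning acts on each coordinate separately, so the $\xi_{it}$ remain independent. Each lies in an interval of length $1/2$, with density proportional to $f_e((a\xi-m)/v)$.

On that interval $a\le2|x|\le2v(1+\kappa)(1+|e|)$. The logarithmic derivative of the density is thus at most $2A(1+\kappa)$ in absolute value. Lemmas 5 and 6 give the claim.

(2) Write $e_t=\zeta_t+\sqrt\phi\,e_t'$, where $\zeta_t$ and $e_t'$ are conditionally independent zero-mean normal vectors and $e_t'$ is standard. We may draw $\zeta_t$ from its law given $(\mathcal H_t,e_t)$ by independent randomization. This leaves the conditional laws of $u_t$ and of later data unchanged.

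Add $\zeta_t$ to the $\sigma$-field $\mathcal G_t$ of part (1). The digits are again independent, and the logarithmic derivative is bounded in absolute value by $(a/v)(a/v+\kappa+|\zeta|)/\phi$.

Put $U=\kappa+2\sqrt L$. Outside an event of probability $2nTe^{-2L}\le2/(nT)$, all $|e_{it}|$ and $|\zeta_{it}|$ are at most $2\sqrt L$. Then $a/v\le2U$, and the bound is at most $6U^2/\phi$. Apply Lemmas 5 and 6. ∎

## Appendix B. Proofs

### B.1. The basic inequality

Define
$$\gamma_{it}=\frac{a_{it}(\theta_i-\beta_{it})}{10KR_t},\qquad c_t=(\chi(\gamma_{it}))_{i\le n},\qquad Z_t=\|c_t\|^2,$$
$$h_t=\frac{(\theta-\beta_t)'x_t}{R_t}=10K\gamma_t'\xi_t .$$
The quantities $R_t,\gamma_t,c_t,Z_t,M_t$ are $\mathcal G_t$-measurable, and $\rho_t=h_t+u_t/R_t$. Put
$$\bar\psi_t=\mathbb E(\psi(\rho_t)\mid\mathcal F_t),\qquad p_t=\mathbb E(I_t\mid\mathcal F_t).$$
Since $R_t\ge4\sigma$, Lemma 4 applies to $\nu=u_t/R_t$ given $\mathcal F_t$.

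**Lemma 1.** *If $R_t>4\sigma$, then $M_t>\mu/32$.*

*Proof.* Fix $i$ and $R$. Let $z,z'$ be independent copies of $a_{it}(\alpha-\beta_{it}(R))/(10KR)$ with $\alpha\sim W_{it}$. Put $S(R)=\mathbb E\chi^2(z-z')$.

Since $|\chi(z-z')|\le|\chi(z)|+|\chi(z')|$, we have $S(R)\le4M_{it}(R)$. By (2), $\mathbb E\chi(z)=0$, so
$$M_{it}(R)=\tfrac12\mathbb E[\chi(z)-\chi(z')]^2\le2S(R).$$
The difference $z-z'$ does not involve $\beta_{it}(R)$, so $S(R/2)\le4S(R)$. Together these give $M_{it}(R/2)\le32M_{it}(R)$. If $R_t>4\sigma$, the scale $R_t/2$ was rejected, and the claim follows. ∎

The next bound holds for every data set.

**Lemma 2.** *Let $D_t=\eta\psi(\rho_t)c_t'\xi_t+(\frac12I_t-q)Z_t+(\frac12q-I_t)M_t$. Then $\sum_tD_t\le6sL$.*

*Proof.* We have $|g_{it}|\le1$, so $e^{g}\le1+g+g^2$. By (2), the mean of $g_{it}$ under $W_{it}$ is $(\frac12I_t-q)M_{it}$.

If $I_t=0$, the mean of $g_{it}^2$ is at most $(\eta+q)^2M_{it}\le4\eta^2M_{it}=\frac12qM_{it}$. If $I_t=1$, it is at most $(\eta+\frac12)^2M_{it}\le\frac12M_{it}$. In both cases
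$$\log\sum_\alpha W_{it}(\alpha)e^{g_{it}(\alpha)}\le(I_t-\tfrac12q)M_{it}.$$
Since $W_{i,T+1}(\alpha)\le1$, every $\alpha\in\mathcal A$ satisfies
$$\sum_t\left[g_{it}(\alpha)+(\tfrac12q-I_t)M_{it}\right]\le-\log W_{i1}(\alpha). \tag{5}$$

If $\theta_i=0$, take $\alpha=0$. The right side is at most $2/n$.

Otherwise take the grid point nearest to $\theta_i$. The right side is at most $\log(2nTB^3)\le3L$. Formula (3) defines $g_{it}$ on the real line, with Lipschitz constant at most $2a_{it}/(10KR_t)\le B^2$. Replacing the grid point by $\theta_i$ thus changes the left side by at most one.

Summing (5) over $i$ gives $\sum_tD_t\le2+s(3L+1)\le6sL$. ∎

The heart of the argument is a lower bound on the drift of $D_t$ that holds for all volatilities.

**Lemma 3.** *Let $Q_t=\mathbb E(h_t\bar\psi_t\mid\mathcal G_t)$. Then*
$$\mathbb E(D_t\mid\mathcal G_t)\ge q\left(Z_t+\tfrac12M_t+Q_t\right)-25\mu\Pr(|u_t|>\sigma\mid\mathcal G_t).$$

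*Proof.* Drop the index $t$ and condition on $\mathcal G_t$ throughout. By Lemma 4(a), $h\bar\psi\ge0$. Note that $\eta/(10K)=62.5\,q$. We first show that
$$\Gamma:=\eta\,\mathbb E(\bar\psi\,c'\xi)+\tfrac12Z\,\mathbb Ep\ \ge\ 31q\,Q+2qZ. \tag{6}$$
This is trivial if $\gamma=0$. Otherwise put $V=10\|\gamma\|$. By DESIGN, $h$ has a density bounded by $1/V$.

*Case 1: all $|\gamma_i|\le1$.* Then $c=\gamma$ and $\Gamma=62.5qQ+\frac12Z\,\mathbb Ep$. The event $h^2\ge\|\gamma\|^2=Z$ has probability at least $4/5$. On that event, Lemma 4(a) gives either $p\ge1/10$ or $h\bar\psi\ge Z/12$. In both cases
$$31q\,h\bar\psi+\tfrac12Zp\ge\tfrac{31}{12}qZ .$$
The left side is always non-negative, so its expectation is at least $\frac{31}{15}qZ\ge2qZ$. This proves (6).

*Case 2: $k\ge1$ coordinates have $|\gamma_i|>1$.* Then $V>10$ and $Z\ge k$. By the Cauchy–Schwarz inequality,
$$|(\gamma-c)'\xi|\le\sqrt k\,\|\gamma\|\le ZV/10 .$$
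DGP(1) gives $|\gamma_i|\le B^3/20$, so $\log V\le3L$. We use $|\bar\psi|\le1$ for $|h|<2$ and Lemma 4(c) elsewhere. Splitting the range at $|h|=V$,
$$\mathbb E|\bar\psi|\le\frac1V\left[4+2\int_2^V\left(\frac2{h^2}+\frac4{Lh}\right)dh\right]+\frac2{V^2}+\frac4{LV}\le\frac{35}V .$$
Lemma 4(c) also gives $\mathbb Ep\ge\frac12(1-4/V)\ge0.3$. Since $c'\xi=h/(10K)-(\gamma-c)'\xi$,
$$\Gamma\ge62.5qQ-3.5\eta Z+0.15Z.$$
This proves (6), because $3.5\eta+2q<0.15$.

Finally, $\mathbb ED=\Gamma-qZ+\frac12qM-M\,\mathbb Ep$. We have $M\le\mu\le q/L$, and $|\nu|>1/4$ implies $|u|>\sigma$. Lemma 4(b) therefore gives
$$M\,\mathbb Ep\le3qQ+25\mu\Pr(|u|>\sigma).$$
Combining this with (6) proves the lemma. ∎

All the variables in Lemmas 2 and 3 are bounded. Taking expectations yields
$$\mathbb E\sum_{t=1}^T\left(Z_t+\tfrac12M_t+h_t\bar\psi_t\right)\le\Lambda:=\frac{6sL+25\mu\,\mathbb EN}{q}. \tag{7}$$
Each term on the left is non-negative, and $1/q$ is a constant multiple of $K^2$.

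### B.2. Proof of Theorems 1 and 2

By (7) and Markov's inequality, $\sum_t(Z_t+\frac12M_t)\le\mu T/256$ outside an event of probability $256\Lambda/(\mu T)$. Assume this bound holds.

By Lemma 1, at most $T/4$ dates have $R_t>4\sigma$. The median defining $\widehat\theta_i$ is thus taken over at least $T/4$ dates. On at least half of them, $|\beta_{it}-\theta_i|\ge|\widehat\theta_i-\theta_i|$. Therefore
$$\frac T8\sum_i\chi^2\!\left(\frac{\bar a_i(\widehat\theta_i-\theta_i)}{40K\sigma}\right)\le\sum_tZ_t\le\frac{\mu T}{256}.$$
The sum over $i$ is at most $\mu/32<1$, so no term is clipped. Hence $\sum_i\bar a_i^2(\widehat\theta_i-\theta_i)^2\le50K^2\sigma^2\mu$, which proves Theorem 1.

On the same event, $\bar a_i|\widehat\theta_i-\theta_i|\le8K\sigma\sqrt\mu$ for every $i$. Thresholding removes all irrelevant variables. Under the beta-min condition it keeps all relevant ones with the right signs. This proves Theorem 2. ∎

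### B.3. Proof of Theorem 3

Let $\mathcal T$ consist of the dates with $R_t>4\sigma$ or $p_t\ge1/10$. By Lemma 1 and (7), the expected number of the first kind is at most $64\Lambda/\mu$. By Lemma 4(b), the expected number of the second kind is at most
$$10\sum_t\mathbb Ep_t\le30L\Lambda+250\,\mathbb EN\le40q\Lambda/\mu .$$
For $t\notin\mathcal T$, Lemma 4(a) gives $(\widehat y_t-\theta'x_t)^2=16\sigma^2h_t^2\le192\sigma^2h_t\bar\psi_t$. Sum over $t$ and apply (7). ∎

### B.4. Proof of Theorem 4

*The filters.* Put $r=\lceil3L\rceil$, $\ell=\lfloor T/(2r)\rfloor$ and $J=\lfloor\ell/30\rfloor$. Then $J\asymp T/L$ and $J/L\to\infty$.

Let $k$ be the probability density on the circle proportional to $[\sin(\ell\omega/2)/\sin(\omega/2)]^{2r}$. It is a trigonometric polynomial of degree $r(\ell-1)$. The ratio of sines is at least $2\ell/\pi$ for $|\omega|\le\pi/\ell$. It is at most $\pi\ell/10$ in absolute value for $10/\ell\le|\omega|\le\pi$. Since $\pi^2/20<1/2$, the mass of $k$ outside $[-10/\ell,10/\ell]$ is at most
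$$\varepsilon:=\ell\,4^{-r}\le Te^{-4L}.$$

Divide $[0,\pi]$ into $J$ equal cells. One eighth of a cell is longer than $10/\ell$. Let $E_j$ be the middle three quarters of cell $j$, and call its middle half the core. Put $\Phi_j=k*1_{E_j\cup-E_j}$. This function is even and takes values in $[0,1]$. It is at least $1-\varepsilon$ on the core, and at most $\varepsilon$ outside the cell and its mirror image.

The Fourier coefficients $b_{jl}$ of $\Phi_j$ are real and vanish for $|l|>r(\ell-1)$. They are dominated by those of the indicator, so $|b_{jl}|\le\min(1/J,1/|l|)$. With $t_0=r(\ell-1)+1$, define
$$x_j^*=\sqrt J\sum_lb_{jl}\,x_{t_0+l},\qquad j=1,\dots,J,$$
and define $y_j^*$ and $u_j^*$ likewise. Only dates in $\{1,\dots,T\}$ are used, and $y_j^*=\theta'x_j^*+u_j^*$.

*Independence across bands.* We have $\operatorname{Cov}(x_j^*,x_{j'}^*)=J\int\Phi_j\Phi_{j'}f$. By MEMORY(1), each diagonal block dominates $\phi$ times its own diagonal. By MEMORY(2), its diagonal entries lie in $[J/(4B),JB]$. For $j\ne j'$ we have $\Phi_j\Phi_{j'}\le\varepsilon$, so the entries of the off-diagonal blocks are at most $J\varepsilon B$ in absolute value.

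Let $\Sigma$ be the full covariance matrix and $\Sigma_0$ its block-diagonal part. The sample size condition implies $\phi\ge1/T$. Hence
$$\big\|\Sigma_0^{-1/2}(\Sigma-\Sigma_0)\Sigma_0^{-1/2}\big\|_F\le4nJB^2\varepsilon/\phi\le4e^{-L}\to0 .$$
If $\lambda_l$ are the eigenvalues of this matrix, the Kullback–Leibler divergence between the two normal laws is $\frac12\sum_l[\lambda_l-\log(1+\lambda_l)]$, which tends to zero. By Pinsker's inequality, and because the errors are independent of the regressors, we may assume that the $x_j^*$ are independent.

*The errors.* Apply Lemma 7 in $\mathbb R^J$ with $p=2+\log J$, for which $\|\cdot\|_\infty\le\|\cdot\|_p\le e\|\cdot\|_\infty$. Since $\sum_l\min(1/J,1/|l|)^2\le5/J$, we obtain
$$\mathbb E\max_j(u_j^*)^2\le CL\sigma_u^2 .$$
Differencing $d$ times multiplies this bound by at most $4^d$. Thus $\max_j|u_j^*|\le\sigma:=L\sigma_u$ with probability tending to one.

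Multiply each pair $(x_j^*,y_j^*)$ by an independent random sign. The vectors $x_j^*$ are independent and symmetric, so the signed regressors are independent of the signs and of $u^*$. Place $u^*$ in the initial $\sigma$-field. Each signed error is then conditionally symmetric given the past and the current regressors. By Appendix A.1, with $d_t=0$, we may assume DGP(2) and $N=0$.

*Applying Theorem 1.* Run the estimator on these $J$ observations, with $TB$ in place of $B$ and so with $L'=\log(nJTB)\le2L$ in place of $L$. The variances are at most $JB$, so the Gaussian tail bound shows that all magnitudes are at most $TB$ with probability tending to one. Proposition 2(2), with $\kappa=0$, gives $K=48L'/\phi$.

Take $\mu=K^2sL^2/J$. Then $\mu L'/q\le CsL^8/(\phi^4T)\le C/L$, so REG holds for large $T$. The probability bound in Theorem 1 is $O(1/L)$. With probability tending to one,
$$\sum_i\bar a_i^2(\widehat\theta_i-\theta_i)^2\le50K^2\sigma^2\mu\le C\sigma_u^2sL^9/(\phi^4T).$$

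*The medians.* Each core has length $\pi/(2J)$. The set $\{f_i<f_i^*\}$ can therefore occupy more than half of at most $J/5$ cores. In every other band $\operatorname{Var}(x_{ij}^*)\ge f_i^*/2$, so $(x_{ij}^*)^2\ge f_i^*/200$ with probability at least $0.9$.

The expected number of bands where this happens is at least $0.72J$. By Hoeffding's inequality and a union bound over $i$, we have $\bar a_i^2\ge f_i^*/200$ for all $i$ with probability tending to one. This proves the error bound. Sign consistency follows from Theorem 2. ∎

### B.5. Proof of Proposition 1

Let $b$ be a power of two in $[T^2,2T^2)$. Let the $\xi_{it}$ be independent and uniform on $\{\frac12<|\xi|\le1\}$. Set $a_{i1}=b$ for $i\le s$, set $a_{s+t,t}=b^2$ for every $t$, and let all other magnitudes equal one. Lemma 6 gives $K=\sqrt2$.

Let $\widehat\beta$ solve (4), with residual vector $\widehat u$, and let $X_i$ denote column $i$. Then $|X_i'\widehat u|\le\lambda w_i/2$ for all $i$. If $\widehat\beta_i\ne0$, then $X_i'\widehat u=\operatorname{sign}(\widehat\beta_i)\lambda w_i/2$.

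Let $U=\max_t|\widehat u_t|$ be attained at date $t$, and put $z=|x_{s+t,t}|\ge b^2/2$. Then
$$(z-T)U\le\lambda w_{s+t}/2. \tag{8}$$

(1) For $i\le s$, inequality (8) gives
$$|X_i'\widehat u|\le(b+T)U\le\frac{b+T}{z-T}\cdot\frac\lambda2<\frac\lambda2.$$
Hence $\widehat\beta_i=0$.

(2) Here $w_{s+t}\le z+\sqrt T$, so (8) gives $U\le\lambda$. If $i\le s$ and $\widehat\beta_i>0$, then
$$X_i'\widehat u\ge\lambda b/4>T\lambda\ge|X_i'\widehat u-x_{i1}\widehat u_1|,$$
so $x_{i1}\widehat u_1>0$. All relevant estimates can thus be positive only if $x_{11},\dots,x_{s1}$ share a sign. That event has probability $2^{1-s}$. ∎

## Appendix C. Auxiliary Lemmata

**Lemma 4.** *Let $\nu$ have mean zero and be either normal or bounded by $1/4$ in absolute value. For $h\in\mathbb R$, put $\bar\psi=\mathbb E\psi(h+\nu)$ and $p=\Pr(|h+\nu|>1)$.*

*(a) $h\bar\psi\ge0$. If $p<1/10$, then $h\bar\psi\ge h^2/12$.*

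*(b) $p\le3L\,h\bar\psi+25\Pr(|\nu|>1/4)$.*

*(c) If $|h|\ge2$, then $p\ge1/2$ and $|\bar\psi|\le2/h^2+4/(L|h|)$.*

*Proof.* Changing the signs of $h$ and $\nu$ if necessary, assume $h\ge0$. Put $\rho=h+\nu$. Since $L\ge1$, the definition of $\psi$ gives
$$h>\tfrac34,\ |\nu|\le\tfrac14\quad\Longrightarrow\quad\rho>\tfrac12\ \text{ and }\ h\psi(\rho)\ge\frac3{8L}. \tag{9}$$

*Bounded case.* If $h\le3/4$, then $\bar\psi=h$ and $p=0$. If $h>3/4$, then (9) gives $\bar\psi>0$ and (b). If in addition $p<1/10$, then $h\le5/4$ and $\bar\psi\ge0.45\ge h/12$, which gives (a). If $h\ge2$, then $\rho>h/2\ge1$, which gives (c).

*Normal case.* Let $\nu$ have standard deviation $\tau>0$ and density $\varphi$. Since $\psi$ is odd,
$$\bar\psi=\int_0^\infty\psi(v)[\varphi(h-v)-\varphi(h+v)]\,dv=\mathbb E\left[\psi(|\rho|)\tanh(h|\rho|/\tau^2)\right]. \tag{10}$$
The integrands are non-negative, so $\bar\psi\ge0$.

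For (a), let $w=\max(h,\tau)$. Then $\Pr(|\rho|\ge w/2)\ge1/2$. If $p<1/10$, the event $w/2\le|\rho|\le1$ has probability at least $0.4$. On that event, the variable inside the expectation in (10) is at least
$$\frac w2\tanh\frac h{2w}\ge0.225\,h,$$
because $\tanh z\ge0.9z$ on $[0,\frac12]$. Hence $\bar\psi\ge0.09h\ge h/12$.

For (b), there are three possibilities. If $\tau>1/8$, then $25\Pr(|\nu|>1/4)>1$. If $h\le3/4$, then $p\le\Pr(|\nu|>1/4)$. Otherwise $|\nu|\le1/4$ has probability at least $0.95$, and on that event the hyperbolic tangent in (10) exceeds $0.99$. Then (9) gives $3Lh\bar\psi\ge1$.

For (c), we have $p\ge\Pr(\nu\ge0)=1/2$. In the integral in (10), the range $v>h/2$ contributes at most $2/(Lh)$. For every $\tau$ we have $|\varphi'(z)|\le1/(2z^2)$. For $v\le h/2$, the bracket is therefore at most $4v/h^2$. That range contributes at most
$$\frac4{h^2}\int_0^{h/2}v\psi(v)\,dv\le\frac4{h^2}\left(\frac13+\frac h{2L}\right).$$
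Adding the two parts gives the bound. ∎

**Lemma 5.** *A $C^1$ probability density $f$ on an interval of length $1/2$ with $|f'|\le Af$ is bounded by $2+A$.*

*Proof.* $\sup f\le\inf f+\int|f'|\le2+A$. ∎

The last two results are quoted from the literature.

**Lemma 6** (Rudelson and Vershynin 2015, Theorem 1.2). *If $\xi_1,\dots,\xi_n$ are independent with densities bounded by $K_0$, and $\|c\|=1$, then $c'\xi$ has a density bounded by $\sqrt2K_0$.*

**Lemma 7** (Pinelis 1994, Section 2). *If $d_1,d_2,\dots$ are square-integrable martingale differences in $\mathbb R^J$ and $p\ge2$, then $\mathbb E\|\sum_ld_l\|_p^2\le(p-1)\sum_l\mathbb E\|d_l\|_p^2$.*
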